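\documentclass[letterpaper,10pt,onecolumn,conference]{ieeeconf}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{thm}{Theorem}

\def\<{\leqslant}
\def\>{\geqslant}
\def\wh{\widehat}
\def\wt{\widetilde}
\def\Re{\mathrm{Re}\,}
\def\Im{\mathrm{Im}\,}
\def\mR{\mathbb{R}}
\def\Tr{\mathrm{Tr}\,}
\def\col{\mathrm{vec}}
\def\rT{\mathrm{T}}
\def\rd{\mathrm{d}}
\def\bE{\mathbf{E}}
\def\bra{\langle}
\def\ket{\rangle}
\def\x{\times}
\def\ox{\otimes}
\def\fF{\mathfrak{F}}
\def\fH{\mathfrak{H}}
\def\cI{\mathcal{I}}
\def\cG{\mathcal{G}}
\def\cL{\mathcal{L}}
\def\eps{\epsilon}

\title{\LARGE \bf
A Short Proof of the Criterion for Maximizing the Approximate\\
Decoherence Time of Finite-Level Quantum Memory Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper deals with quantum memory systems whose variables have a
Pauli-like algebraic structure and obey a quasilinear quantum stochastic
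differential equation with vacuum input fields. The decoherence time of such
a system is the time at which a weighted mean-square deviation from the
initial variables first exceeds a threshold. Vladimirov and Petersen showed
that the energy vectors which maximize the second-order approximation of this
time are exactly the solutions of an explicit linear equation. Their theorem
assumes that the initial state, the weight and the field coupling are fixed,
and that the weighted initial signal and noise levels are positive. We give a
shorter proof under the same assumptions. It applies the Ito product rule
twice and expands a square, without solving any differential equation or
computing any matrix gradient. The argument also gives their criterion for
the direct energy coupling of two systems.
\end{abstract}

\section{INTRODUCTION}

The observables of a finite-level quantum system can be described by finitely
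many variables whose products are affine functions of those variables, as
with the Pauli matrices. When the system interacts with bosonic fields, the
Hudson-Parthasarathy calculus \cite{HP_1984,P_1992} yields a quantum
stochastic differential equation (QSDE) with affine drift and linear
dispersion \cite{EMPUJ_2016,VP_2022_SIAM}. The Hamiltonian is specified by a
real energy vector $E$, which appears in the drift alone.

Such a system serves as a memory for as long as its variables stay close to
their initial values. Vladimirov and Petersen measured this duration by a
decoherence time, defined through a mean-square deviation $\Delta(t)$, first
for oscillators \cite{VP_ANZCC} and then for finite-level systems \cite{VP}.
The main result of \cite{VP} concerns the quadratic Taylor polynomial of the
decoherence time in the fidelity parameter. It assumes vacuum fields, a fixed
initial state, weight and coupling, and positive weighted signal and noise
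levels at $t=0$. It states that $E$ maximizes this polynomial if and only if
$2RE+K=0$, with an explicit matrix $R$ and vector $K$. The proof in \cite{VP}
represents the solution of the QSDE by variation of constants and computes
$\Delta(t)$ for all $t$ from matrix exponentials and a noise covariance. It
then extracts $\ddot{\Delta}(0)$ with the help of a Lyapunov equation and
finds the gradient in $E$ by three separate calculations.

We know of no other proof of this criterion, but two later papers by
Vladimirov, Petersen and Shi compute the derivatives of $\Delta$ differently.
The closest to our work is \cite[Lemma~1]{VPS_2025}. It obtains
$\dot{\Delta}$ from the Ito formula and expresses $\ddot{\Delta}$ as a
difference of two terms involving the square of the Lindblad generator. In
\cite[Theorem~1 and Eq.~(69)]{VPS_2026}, the derivatives come from an
auxiliary linear system for the moments. Neither expression for
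$\ddot{\Delta}$ displays the convexity in $E$ or the coefficients $R$, $K$.

The present paper starts from the first-derivative formula of
\cite{VPS_2025}, which we rederive. Its main term is the correlation between
the deviation and the drift, and we apply the product rule again to this
correlation. Because the deviation starts at zero, $\ddot{\Delta}(0)$ comes
out at once as twice the mean square of the initial drift plus terms affine
in $E$. Expanding the square produces $R$ and $K$. Iterating the Ito formula
is a classical way to obtain short-time expansions, and the model and both
theorems below are those of \cite{VP}. Our contribution is the shorter proof.
Beyond elementary calculus and linear algebra, it uses only the quantum Ito
formula, stated in (\ref{Ito}). Equation numbers quoted from \cite{VP} refer
to its arXiv version.

\section{SYSTEM VARIABLES WITH AN ALGEBRAIC STRUCTURE}

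Let $X(t):=(X_k(t))_{1\<k\<n}$ be a column of self-adjoint operators
satisfying
\begin{equation}
\label{Xalg}
    XX^\rT=\alpha+\beta\cdot X,
    \qquad
    \beta\cdot X:=\sum_{\ell=1}^n\beta_\ell X_\ell,
\end{equation}
at every time $t\>0$. The constant $(n\x n)$-matrix $\alpha$ is real
symmetric, and the constant matrices
$\beta_\ell=(\beta_{jk\ell})_{1\<j,k\<n}$ are Hermitian. Scalars are
identified with multiples of the identity operator $\cI$. As observed in
\cite{VP_2022_SIAM}, the variables are bounded uniformly in time. Indeed, with
$c_k:=\frac12\Tr\beta_k$, the sum of the diagonal entries of (\ref{Xalg})
gives $\sum_k(X_k-c_k)^2=\Tr\alpha+\sum_kc_k^2$.

Put $\Theta_\ell=(\theta_{jk\ell})_{1\<j,k\<n}:=\Im\beta_\ell$ and
\[
    \Theta\cdot z:=\sum_{\ell=1}^n\Theta_\ell z_\ell,
    \qquad
    \Theta\diamond z:=
    \begin{bmatrix}\Theta_1z&\ldots&\Theta_nz\end{bmatrix},
    \qquad
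    \mho:=\begin{bmatrix}\Theta_1\\ \vdots\\ \Theta_n\end{bmatrix}.
\]
The Hamiltonian $H:=E^\rT X$ with energy vector $E\in\mR^n$ acts by
$i[H,X]=A_0X$, where $A_0:=2\Theta\diamond E$. The $\ell$th column of $A_0$
is $2\Theta_\ell E$, and therefore
\begin{equation}
\label{A0}
    \col(A_0)=2\mho E,
    \qquad
    A_0z=2(\Theta\cdot z)E,
    \qquad z\in\mR^n.
\end{equation}
Here, $\col$ stacks the columns of a matrix. For real matrices, we write
$\bra U,V\ket:=\Tr(U^\rT V)=\col(U)^\rT\col(V)$, and $U_{\bullet k}$ denotes
the $k$th column of $U$.

\section{OPEN SYSTEM DYNAMICS}

The variables act on $\fH_0\ox\fF$, where $\fH_0$ is the space of the initial
variables and $\fF$ is a symmetric Fock space. The expectation $\bE$ is taken
in the product of an initial system state $\rho_0$ and the vacuum. The input
field $W$ is a quantum Wiener process of even dimension $m$, with
\[
    \rd W\rd W^\rT=\Omega\rd t,
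    \qquad
    \Omega:=I_m+iJ,
    \qquad
    J:=I_{m/2}\ox\begin{bmatrix}0&1\\-1&0\end{bmatrix}.
\]
For coupling operators $MX+N$, where $M\in\mR^{m\x n}$ and $N\in\mR^m$, the
memory system of \cite{VP} is the adapted process governed by
\begin{equation}
\label{dX}
    \rd X=f\rd t+B\rd W,
    \qquad
    f:=AX+b,
    \qquad
    A:=A_0+\wt{A},
    \qquad
    B:=2(\Theta\cdot X)M^\rT.
\end{equation}
Its remaining coefficients are
\[
    \wt{A}:=2\Theta\diamond(M^\rT JN)
    +2\sum_{\ell=1}^n\Theta_\ell M^\rT
    (M\theta_{\ell\bullet\bullet}+JM\,\Re\beta_{\ell\bullet\bullet}),
    \qquad
    b:=-2\mho^\rT\col(M^\rT JM\alpha),
\]
where the bullets mark the free indices. We will need only that $\wt{A}$ and
$b$ are real and do not involve $E$.

We use the quantum Ito formula in the following averaged form
\cite{HP_1984}, \cite[Section~25]{P_1992}. Suppose
$\rd\eta_j=p_j\rd t+q_j^\rT\rd W$ for $j=1,2$, where $\eta_j$, $p_j$ and the
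entries of $q_j$ are adapted operator processes with uniformly bounded norms.
Then, for vacuum fields,
\begin{equation}
\label{Ito}
    \bE(\eta_1\eta_2)\big|_0^t
    =
    \int_0^t\bE(p_1\eta_2+\eta_1p_2+q_1^\rT\Omega q_2)\rd s.
\end{equation}
Taking $\eta_1=X_k$ and $\eta_2=\cI$ shows that the mean $\mu:=\bE X$
satisfies $\dot{\mu}=A\mu+b$, and so is smooth. For two system variables, the
last term in (\ref{Ito}) is an entry of the matrix
\begin{equation}
\label{Lam}
    \Lambda
    :=\bE(B\Omega B^\rT)
    =4\sum_{j,k=1}^n\bE(X_jX_k)\Theta_j^\rT M^\rT\Omega M\Theta_k
    =4\mho^\rT((\alpha+\beta\cdot\mu)\ox(M^\rT\Omega M))\mho,
\end{equation}
where we have used $\Theta_j^\rT=-\Theta_j$ and (\ref{Xalg}). The quantities
$\mu(0)$, $\Lambda(0)$ and
\[
    P:=\Re\bE(X(0)X(0)^\rT)=P^\rT\succcurlyeq0
\]
are independent of $E$.

\section{MEAN-SQUARE DEVIATION BY THE PRODUCT RULE}

Fix a weighting matrix $\Sigma=F^\rT F$, where $F\in\mR^{\nu\x n}$. For
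columns $u$, $v$ of $n$ bounded self-adjoint operators, put
\[
    (u|v):=\Re\bE(u^\rT\Sigma v).
\]
This real bilinear form is symmetric, since $\bE(u_jv_k)$ and $\bE(v_ku_j)$
are complex conjugates. The mean-square deviation is
\[
    \Delta:=\bE(\xi^\rT\Sigma\xi)=(\xi|\xi),
    \qquad
    \xi(t):=X(t)-X(0).
\]

Let $u$, $v$ be real affine functions of $X(t)$ and $X(0)$ with constant
coefficients, so that $\rd u=U\rd X$ and $\rd v=V\rd X$ for some
$U,V\in\mR^{n\x n}$. Apply (\ref{Ito}) to each product $u_jv_k$, sum with the
weights $\Sigma_{jk}$ and take the real part. This gives the product rule
\begin{equation}
\label{rule}
    \frac{\rd}{\rd t}(u|v)
    =(Uf|v)+(u|Vf)+\bra U^\rT\Sigma V,\Re\Lambda\ket.
\end{equation}
The rule is first obtained in integral form, which shows that all such
functions $(u|v)$ are continuous. Since $Uf$ and $Vf$ are again affine in
$X(t)$ and $\Lambda$ is smooth, induction shows that they are all smooth on
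$[0,+\infty)$. Thus (\ref{rule}) holds at every $t\>0$.

We have $\rd\xi=\rd X$, $\rd f=A\rd X$ and $\xi(0)=0$. For the pairs
$(\xi,\xi)$ and $(\xi,f)$, the rule therefore gives
\begin{align}
\label{first}
    \dot{\Delta}
    &=2(\xi|f)+\bra\Sigma,\Re\Lambda\ket,\\
\label{cross}
    \frac{\rd}{\rd t}(\xi|f)\Big|_{t=0}
    &=(f(0)|f(0))+\bra A,\Sigma\,\Re\Lambda(0)\ket.
\end{align}
The relation (\ref{first}) is the formula of \cite[Eq.~(21)]{VPS_2025}
mentioned in the introduction. By (\ref{Lam}), its last term equals a
constant plus $4\lambda(\mu)$, where
\begin{equation}
\label{lam}
    \lambda(z):=
    \bra\mho\Sigma\mho^\rT,\Re((\beta\cdot z)\ox(M^\rT\Omega M))\ket,
    \qquad z\in\mR^n,
\end{equation}
is a linear functional independent of $E$. Hence (\ref{first}),
(\ref{cross}) and $\dot{\mu}=A\mu+b$ yield
\begin{align}
\label{D1}
    \dot{\Delta}(0)
    &=\bra\Sigma,\Re\Lambda(0)\ket,\\
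\label{D2}
    \ddot{\Delta}(0)
    &=2(f(0)|f(0))+2\bra A,\Sigma\,\Re\Lambda(0)\ket+4\lambda(A\mu(0)+b).
\end{align}

The two uses of (\ref{rule}) replace the solution formula, the second-moment
decomposition, the noise covariance and the Lyapunov equation in
\cite[Eqs.~(31)--(35), (42), (45), (47), (48), (50)]{VP}, which lead there to
an equivalent of (\ref{D2}). They also avoid expanding $\cG^2(X^\rT\Sigma X)$
in \cite[Eq.~(22)]{VPS_2025}, where $\cG$ is the Lindblad generator. The
terms with $\cG^2(X)=Af$ have to be cancelled in that expansion. Here they
occur only in $(\xi|Af)$, which vanishes at $t=0$.

\section{APPROXIMATE MEMORY DECOHERENCE TIME}

Following \cite{VP}, define the decoherence time at a fidelity level $\eps>0$
by
\[
    \tau(\eps):=\inf\{t\>0:\ \Delta(t)>\eps\Delta_*\},
    \qquad
    \Delta_*:=\bra\Sigma,P\ket=\|F\sqrt{P}\|^2,
\]
where $\|\cdot\|$ is the Frobenius norm. Assume that the weighted initial
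signal and noise levels are positive:
\begin{equation}
\label{pos}
    F\sqrt{P}\ne0,
    \qquad
    \bra\Sigma,\Re\Lambda(0)\ket>0.
\end{equation}
By (\ref{D1}), the derivative $\dot{\Delta}$ is then positive on some
interval $[0,T]$, on which $\Delta$ has a smooth inverse. For
$\eps\Delta_*<\Delta(T)$, the time $\tau(\eps)$ is the value of this inverse
at $\eps\Delta_*$. Differentiating $\Delta(\tau(\eps))=\eps\Delta_*$ twice at
$\eps=0$ gives the quadratic Taylor polynomial of $\tau$:
\begin{equation}
\label{tauhat}
    \wh{\tau}
    :=\tau'(0)\eps+\frac12\tau''(0)\eps^2
    =\frac{\Delta_*}{\dot{\Delta}(0)}\eps
    -\frac{\Delta_*^2\ddot{\Delta}(0)}{2\dot{\Delta}(0)^3}\eps^2.
\end{equation}
For each fixed $E$, we have $\tau(\eps)=\wh{\tau}+O(\eps^3)$ as $\eps\to0+$.
As in \cite{VP}, the quantity maximized below is $\wh{\tau}$.

\section{SUBOPTIMIZATION OVER THE ENERGY VECTOR}

The following result is \cite[Theorem~1]{VP}. Substituting (\ref{lam}) into
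(\ref{K}) gives $K$ exactly as it is written there.

\begin{thm}
\label{th:main}
For the system (\ref{Xalg}), (\ref{dX}) with vacuum input fields, fix the
initial variables and state, the coupling parameters $M$, $N$, the weight
$\Sigma$ and the level $\eps>0$, and suppose that (\ref{pos}) holds. Define
\begin{align}
\label{R}
    R&:=\mho^\rT(P\ox\Sigma)\mho,\\
\label{K}
    K&:=\mho^\rT\col(S)
    +\big(\lambda((\Theta\cdot\mu(0))_{\bullet k})\big)_{1\<k\<n},
    \qquad
    S:=\Sigma\Big(\wt{A}P+\frac12\Re\Lambda(0)+b\mu(0)^\rT\Big).
\end{align}
Then $R=R^\rT\succcurlyeq0$, and an energy vector $E$ maximizes the
approximate decoherence time (\ref{tauhat}) over $\mR^n$ if and only if
\begin{equation}
\label{REK}
    2RE+K=0.
\end{equation}
\end{thm}

\begin{proof}
The matrix $R$ is symmetric and positive semi-definite because $P$ and
$\Sigma$ are. In the rest of the proof, $X$, $f$, $\mu$, $\Lambda$ are taken
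at $t=0$. By the definitions of $P$ and $\mu$,
\[
    (UX|VX+c)=\bra U,\Sigma(VP+c\mu^\rT)\ket,
    \qquad U,V\in\mR^{n\x n},\quad c\in\mR^n.
\]
Substitute $A=A_0+\wt{A}$ and $f=A_0X+(\wt{A}X+b)$ into (\ref{D2}), and
expand the square by this identity. The terms without $A_0$ make up the value
at $E=0$, and the others are
\begin{align}
\nonumber
    \ddot{\Delta}(0)-\ddot{\Delta}(0)\big|_{E=0}
    &=2\bra A_0,\Sigma A_0P\ket+4\bra A_0,S\ket+4\lambda(A_0\mu)\\
\nonumber
    &=8E^\rT RE+8E^\rT\mho^\rT\col(S)+8\lambda((\Theta\cdot\mu)E)\\
\label{quad}
    &=8(E^\rT RE+K^\rT E)=:8\phi(E).
\end{align}
The second line uses (\ref{A0}) and
$\col(\Sigma A_0P)=(P\ox\Sigma)\col(A_0)$, and the third uses the linearity
of $\lambda$. Since $\Delta_*$ and $\dot{\Delta}(0)$ are positive and
independent of $E$, it follows from (\ref{tauhat}) that maximizing
$\wh{\tau}$ is the same as minimizing $\phi$. Now,
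\begin{equation}
\label{incr}
    \phi(E+h)-\phi(E)=h^\rT(2RE+K)+h^\rT Rh.
\end{equation}
This is nonnegative for all $h$ in a subspace $\cL\subset\mR^n$ if and only
if $2RE+K$ is orthogonal to $\cL$. Indeed, the last term is nonnegative,
while a nonzero linear term makes the sum negative once $h$ is multiplied by
a small number of the appropriate sign. Taking $\cL=\mR^n$ gives (\ref{REK}).
\end{proof}

No invertibility of $R$, $P$, $\Sigma$ or $\alpha$ and no stability of $A$
has been assumed. In particular, the two consequences noted in \cite{VP}
follow: the choice $E=0$ maximizes $\wh{\tau}$ exactly when $K=0$, and for
$R\succ0$ the only maximizer is $-\frac12R^{-1}K$.

\section{SUBOPTIMIZATION OVER A DIRECT ENERGY COUPLING}

Consider the interconnection of \cite[Section~9]{VP_2022} and \cite{VP}. Two
systems have vectors $X^{(1)}$, $X^{(2)}$ of $n_1$, $n_2$ variables. Each
vector satisfies (\ref{Xalg}) with its own structure constants, and the
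variables of one system commute with those of the other at equal times.
System $s$ has the energy vector $E^{(s)}$ and is coupled to its own vacuum
field $W^{(s)}$ with parameters $M^{(s)}$, $N^{(s)}$. The systems interact
through the Hamiltonian $E^{(12)\rT}(X^{(1)}\ox X^{(2)})$, where
$E^{(12)}\in\mR^{n_1n_2}$. The interconnection is the system (\ref{dX}) with
\[
    X:=\begin{bmatrix}X^{(1)}\\X^{(2)}\\X^{(1)}\ox X^{(2)}\end{bmatrix},
    \quad
    E:=\begin{bmatrix}E^{(1)}\\E^{(2)}\\E^{(12)}\end{bmatrix},
    \quad
    W:=\begin{bmatrix}W^{(1)}\\W^{(2)}\end{bmatrix},
    \quad
    M:=\begin{bmatrix}M^{(1)}&0&0\\0&M^{(2)}&0\end{bmatrix},
    \quad
    N:=\begin{bmatrix}N^{(1)}\\N^{(2)}\end{bmatrix}.
\]

This $X$ again has the structure (\ref{Xalg}), a fact from \cite{VP_2022}
which can be checked as follows. Adjoin $X_0^{(s)}:=\cI$ to $X^{(s)}$ to form
a vector $Z^{(s)}$. Then
$Z^{(s)}Z^{(s)\rT}=\sum_{k=0}^{n_s}\gamma_k^{(s)}X_k^{(s)}$, where the
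matrices $\gamma_k^{(s)}$ are Hermitian and $\gamma_0^{(s)}$ is real. The
vector $Z:=Z^{(1)}\ox Z^{(2)}$ consists of $\cI$ and the entries of $X$. By
commutativity,
$ZZ^\rT=\sum_{j,k}(\gamma_j^{(1)}\ox\gamma_k^{(2)})X_j^{(1)}X_k^{(2)}$.
Deleting the first row and column and reordering gives (\ref{Xalg}).

For this system, let $\begin{bmatrix}R_1&R_2&R_{12}\end{bmatrix}$ and
$K_{12}$ be the last $n_1n_2$ rows of $R$ and $K$ in (\ref{R}), (\ref{K}),
with the columns of $R$ partitioned in the same way as $E$. The next result
is \cite[Theorem~2]{VP}.

\begin{thm}
Let the interconnection satisfy the hypotheses of Theorem~\ref{th:main}, and
fix $E^{(1)}$, $E^{(2)}$. Then $E^{(12)}$ maximizes the approximate
decoherence time (\ref{tauhat}) over $\mR^{n_1n_2}$ if and only if
\begin{equation}
\label{E12}
    2R_{12}E^{(12)}+Q=0,
    \qquad
    Q:=K_{12}+2R_1E^{(1)}+2R_2E^{(2)}.
\end{equation}
\end{thm}

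\begin{proof}
The admissible increments $h$ in (\ref{incr}) form the subspace
$\cL=\{0\}\x\{0\}\x\mR^{n_1n_2}$. The vector $2RE+K$ is orthogonal to $\cL$
exactly when its last block vanishes, which is (\ref{E12}).
\end{proof}

Other choices of $\cL$ treat any affine constraint on the energy vector in
the same way, for example when only some entries of $E^{(12)}$ can be tuned.

\end{document}
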